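# The Price of Server Memory in Sparsified Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that needs an unbiased estimate of the mean of $n$ vectors in $\mathbb R^d$ and receives a random fraction $k/d$ of their entries. The Rand-$k$-Temporal estimator of Jhunjhunwala et al. stores $nd$ past values. Its error is proportional to the squared drift of the vectors from those values, so it has no error floor. We determine how far its storage can be reduced. If the server keeps $nd/g$ smooth functions of the past values, every unbiased decoder without a floor has drift coefficient at least $g((d/k)^g-1)$. This bound is attained exactly whenever $g$ divides $n$. If the drift coefficient is capped at $\alpha$, then $M$ linear registers can remove a fraction $\min\{1,M\log\alpha/(nd\log(d/k))\}$ of the Rand-$k$ floor and no more, asymptotically. For an arbitrary memory measured in bits, we obtain the same scaling up to a doubly logarithmic factor in $\alpha$. The results are stated for independently sampled entries and extend to exactly $k$ entries per node in high dimension.

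## 1 Introduction

Distributed gradient descent, power iteration and K-Means all ask a server to average vectors held by many nodes, once per round. Under Rand-$k$ sparsification, each node saves bandwidth by sending only $k$ of its $d$ coordinates. The usual estimate of the mean then has an error proportional to the squared norms of the vectors. This error persists even after the vectors stop changing, which creates an *error floor*.

Jhunjhunwala, Mallick, Gadhikar, Kadhe and Joshi [1] remove the floor without changing the nodes. Their Rand-$k$-Temporal estimator keeps the last value received for each of the $nd$ entries. They also test a variant with $O(d)$ storage, observe that the floor returns, and leave the trade-off between storage and error as future work [1, Appendix D].

We determine this trade-off for decoders that, like theirs, are unbiased whatever the memory contains. The floor can be removed with only $d$ stored numbers. However, the estimator's sensitivity to changes in the vectors must grow exponentially in the factor by which storage is reduced.

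### 1.1 Main Contributions

All of our lower bounds allow nonlinear decoders and memories that mix different nodes and coordinates.

1. *The exact cost of removing the floor.* With $nd/g$ real registers, the drift coefficient is at least $g((d/k)^g-1)$, and a grouped estimator attains this value (Theorem 1). In particular, Rand-$k$-Temporal is optimal at full storage.
2. *The floor at a given sensitivity.* If the drift coefficient may be as large as $\alpha$, one linear register can replace about $\log\alpha/\log(d/k)$ entries of the table. The leading constant is sharp (Theorem 2).
3. *Arbitrary memories.* Reducing the floor by any constant factor requires $\Omega(nd\log(d/k)/\log\alpha)$ bits, however they are computed. This is tight up to a factor $O(\log\log\alpha)$ (Theorem 3).

### 1.2 Related Work

Later work on correlation-aware mean estimation improves the encoder through random projections [2], correlated quantization [3] or collaborative compression [4]. Wyner–Ziv estimators [5] use side information at the server but do not charge for storing it.

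The closest work concerns the gradient table of SAGA [6]. FedVARP [7] keeps such a table at a federated server. Its variant ClusterFedVARP keeps one vector per cluster and incurs a floor governed by the heterogeneity within clusters. JacSketch [8] includes a reduced-memory method that stores one vector per block of a partition and samples whole blocks. Our grouped estimator is this device, applied when whole blocks arrive only by chance. These works give upper bounds. To our knowledge, no storage lower bound was known for unbiased decoding of Rand-$k$ messages. Time–space lower bounds in the random-query model [9, 10] address a different question: how many samples are needed to compute a function of a fixed input.

Our proofs use Forster–Barthe scaling [11, 12], biased Fourier analysis [13], the area theorem of coding theory [14], and tensorization of strong data processing inequalities [15]. We include proofs of the forms we need. The main new ingredient is the growth inequality in Lemma 4.

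## 2 Problem Formulation

**System Model and Notation.** Stack the node vectors $x_1,\dots,x_n\in\mathbb R^d$ into $x\in\mathbb R^N$, where $N=nd$. Entries are indexed by $e=(i,j)$. Let $L$ be the $d\times N$ matrix with $Lx=\sum_i x_i=n\bar x$. Each column $L_e$ is a standard basis vector. Put
$$p=k/d\in(0,1),\qquad \omega=1/p-1.$$
The server receives a random set $S$ of entries and their values $x_S$. We take each entry to lie in $S$ independently with probability $p$. The error formulas of [1] are unchanged under this convention, and Proposition 1 treats exactly $k$ entries per node. Logarithms are natural unless marked.

**Decoding with Limited Memory.** Let $b\in\mathbb R^N$ be an earlier value of the data. A *scheme* consists of a memory map $\sigma$ and a decoder $f$, both Borel. The server stores $z=\sigma(b)$ and outputs $\hat x=f(S,x_S,z)/n$. We require
$$\mathbb E_S f(S,x_S,z)=Lx\qquad\text{for every }x\text{ and every state }z. \tag{1}$$
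Rand-$k$-Temporal has this property, and its convergence proof [1, Theorem 4] relies on it.

A scheme may depend on a random seed that is independent of the data and of $S$, provided (1) holds for every seed. We give $\sigma$ all of $b$ for free. A server that has observed $b$ through past Rand-$k$ messages is a special case, with the past sample sets as its seed.

**Estimation Error Metric.** Let $\mathcal E(x,b)=n^2\,\mathbb E\|\hat x-\bar x\|^2$, averaged over $S$ and the seed. A scheme is *$(\alpha,\varphi)$-accurate* if, for all $x$ and $b$,
$$\mathcal E(x,b)\le \alpha\|x-b\|^2+\varphi\,\omega\|b\|^2. \tag{2}$$
We call $\alpha$ the *drift coefficient* and $\varphi$ the *floor*.

Plain Rand-$k$ has $\mathcal E=\omega\|x\|^2$ [1, Lemma 1]. Thus $\varphi$ is the fraction of the Rand-$k$ error that remains when the data do not move. Rand-$k$-Temporal stores all of $b$ and is $(\omega,0)$-accurate [1, Theorem 3]. Replacing $\|b\|^2$ by the heterogeneity $\sum_i\|b_i-\bar b\|^2$ makes (2) stronger, so our lower bounds also apply to guarantees of that form.

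## 3 Removing the Error Floor with Less Memory

**The grouped estimator.** Fix an integer $g\le n$. For each coordinate, split its $n$ entries into $\lceil n/g\rceil$ groups of size at most $g$. For each group $G$, store $z_G=\sum_{e\in G}b_e$ and estimate $\sum_{e\in G}x_e$ by
$$z_G+\frac{\mathbf 1\{G\subseteq S\}}{p^{|G|}}\Big(\sum_{e\in G}x_e-z_G\Big). \tag{3}$$
The decoder adds these estimates within each coordinate. The memory can be maintained online by overwriting $z_G$ whenever all of $G$ arrives.

**Lemma 1 (Grouped Estimation Error).** *The grouped estimator satisfies (1) and is $(g(p^{-g}-1),0)$-accurate.*

This estimator combines the two ideas of [1]. Its correction term is the limit of their optimal Rand-$k$-Spatial estimator as the correlation parameter $R_2/R_1$ tends to $-1$, applied to $x-b$ within one group.

The estimator looks wasteful, since it discards every group that does not arrive in full. One might expect overlapping groups, erasure codes or nonlinear decoding to do much better. Our first theorem shows that they cannot improve the drift coefficient at all. All proofs are in Appendix A.

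**Theorem 1 (Exact Storage–Drift Trade-off).** *Let $1\le M\le N$ and $g=N/M$. Consider a scheme without a seed whose memory is $\sigma=(\sigma_1,\sigma_2)$. Assume that $\sigma_1:\mathbb R^N\to\mathbb R^M$ is continuously differentiable on some nonempty open set, and that $\sigma_2$ takes countably many values. If the scheme is $(\alpha,0)$-accurate, then*
$$\alpha\ \ge\ g\left(\Big(\frac dk\Big)^{g}-1\right). \tag{4}$$
*If $g$ is an integer dividing $n$, the grouped estimator attains equality.*

The component $\sigma_2$ gives the server any amount of discrete information for free, such as cluster labels, indices or quantized values. Three cases illustrate the theorem.

1. **Full storage ($M=nd$).** The bound is $d/k-1$, so the guarantee of [1, Theorem 3] cannot be improved.
2. **Constant-factor savings.** At the rate $k/d=0.1$ used in the power iteration experiment of [1], full storage gives $\alpha=9$. Half the storage forces $\alpha\ge198$. One tenth of it forces $\alpha\ge10^{11}-10$.
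3. **One stored vector ($M=d$).** The floor can still be removed, and the best drift coefficient is exactly $n((d/k)^n-1)$.

**Why the cost is exponential.** After linearization, the decoder is a random matrix $U(S)$ whose column $e$ vanishes when $e\notin S$. That column must therefore fluctuate with the sampling indicator of $e$. To avoid a floor, all fluctuations must lie in the $M$-dimensional space of stored functionals. After a rescaling, no entry carries much more than a $1/g$ share of the squared norm of any vector in this space. A fluctuation in one entry thus forces fluctuations in others, each of which must in turn vanish when its own entry is missing. Lemma 4 turns this cascade into a differential inequality that integrates to $p^{-g}$.

## 4 Trading Memory Against the Error Floor

We now cap the drift coefficient and ask for the smallest floor. Define
$$g_\alpha=\frac{\log\alpha}{\log(d/k)}.$$
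To first order, this is the largest group size that Lemma 1 allows.

**Linear memory.** With $M$ registers, the server can cover about $Mg_\alpha$ entries by groups and use plain Rand-$k$ on the rest. This is asymptotically optimal. Let $\varphi^*(\alpha,M)$ be the infimum of $\varphi$ over $(\alpha,\varphi)$-accurate schemes whose memory map is linear into $\mathbb R^M$ for each seed.

**Theorem 2 (Minimum Error Floor).** *For every $p\in(0,1)$ and $\varepsilon\in(0,1/3)$ there is an $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all $n,d,M$,*
$$\varphi^*(\alpha,M)\ \ge\ \Big(1-\frac{Mg_\alpha}{nd}\Big)_+-5\varepsilon.$$
*If also $n\ge g_\alpha/\varepsilon$, then*
$$\varphi^*(\alpha,M)\ \le\ \Big(1-\frac{Mg_\alpha}{nd}\Big)_++5\varepsilon.$$

For fixed $p$ and large $n$, a server with $O(d)$ linear registers therefore cannot even halve the floor unless $\alpha\ge(d/k)^{\Omega(n)}$.

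**Arbitrary memory.** To cover quantization, hashing and every other way of compressing the table, we count bits. This requires fixing the scale of the data. Let $B^*(\alpha,\varphi)$ be the least $B$ for which a scheme with at most $2^B$ states per seed satisfies (2) for all $x$ and all $b$ with $\|b\|^2=N$.

**Theorem 3 (Storage in Bits).** *For every $\varphi\in(0,1)$ there are $c,C>0$, depending only on $\varphi$, such that for $p\le1/2$ and $C\le g_\alpha\le n$,*
$$c\,\frac{nd}{g_\alpha}\ \le\ B^*(\alpha,\varphi)\ \le\ C\,\frac{nd\log g_\alpha}{g_\alpha}.$$
*The lower bound holds even if (1) and (2) are required only for $x,b\in\{-1,1\}^N$.*

The proof converts a decoder that lowers the floor into a predictor of one entry from the memory and most of the other entries. The predictor still works when a fraction of order $1/g_\alpha$ of those entries is erased. The memory must hold enough information to make up for the erasures.

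**Sending exactly $k$ coordinates.** The results carry over to the sampling rule of [1].

**Proposition 1 (Fixed-Size Sampling).** *Suppose that each node independently sends a uniformly random set of $k$ coordinates. All the upper bounds above remain valid. For fixed $p$:*

- *The bound (4) holds up to an additive $o(1)$ as $d/\log(2n)\to\infty$ with $g$ fixed.*
- *The lower bound of Theorem 2 holds with $6\varepsilon$ in place of $5\varepsilon$ and a possibly larger $\alpha_0$, when $d\ge C(p,\varepsilon)\log(2n)$.*
- *The lower bound of Theorem 3 holds with adjusted constants when $p<1/2$ and $d\ge C(p,\varphi)\log(2n)$.*

**Comparison with weaker forms of unbiasedness:** Condition (1) is essential. Suppose the server stores $Lb$ and a random set $J$ of entries of density $s$, and uses
$$f=Lb+\frac1{sp}\sum_{e\in S\cap J}L_e(x_e-b_e).$$
Averaged over $J$, this is unbiased and has drift coefficient only $1/(sp)-1$. It is biased given the memory, however, and the averaged guarantee need not hold when $x$ depends on earlier outputs. Our theorems quantify the cost of being unbiased in each round given the past.

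**Comparison with reduced-memory SAGA:** JacSketch [8] shrinks its table without an exponential penalty because it chooses which blocks to sample. Theorem 1 shows that when nodes sample independently, no change to the unbiased decoder can substitute for that coordination.

## 5 Conclusion

We determined how much of the Rand-$k$-Temporal table an unbiased server needs. Without an error floor, saving a factor $g$ of storage costs a drift coefficient of $g((d/k)^g-1)$. Allowing a partial floor or a nonlinear memory does not restore a polynomial trade-off. These bounds concern estimation in one round and do not bound the round complexity of optimization algorithms. The factor $\log g_\alpha$ in Theorem 3 and the exact optimum for nonintegral $g$ remain open.

## Appendix A: Proof of Theoretical Results

### A.1 Proof of Lemma 1

The event $G\subseteq S$ has probability $p^{|G|}$, so (3) is unbiased. Different groups of the same coordinate involve different nodes, so their estimates are independent. By Cauchy–Schwarz,
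$$\mathcal E(x,b)=\sum_G(p^{-|G|}-1)\Big(\sum_{e\in G}(x_e-b_e)\Big)^2\le g(p^{-g}-1)\|x-b\|^2.\qquad\square$$

### A.2 Auxiliary Lemmas

Call a random $d\times N$ matrix $U=U(S)$ *admissible* if $\mathbb EU=L$ and its column $U_e$ is zero whenever $e\notin S$.

**Lemma 2 (Linearization).** *Fix a seed and a state. Let $x\sim\mathcal N(\mu,C)$ be independent of $S$, with $C\succ0$. For any law of $S$, if $f$ satisfies (1) and has finite expected error, there is an admissible $U$ with*
$$\mathbb E\operatorname{tr}\big((U-L)C(U-L)^\top\big)\le\mathbb E\|f-Lx\|^2.$$

*Proof.* For each $S$ of positive probability, $f$ is square integrable in $x$. Set $U(S)=\operatorname{Cov}(f,x)C^{-1}$. Since $f$ depends only on $x_S$, Gaussian conditioning gives
$$\operatorname{Cov}(f,x)=\operatorname{Cov}(f,x_S)\,C_{SS}^{-1}C_{S,\cdot}.$$
The columns of $C_{S,\cdot}C^{-1}$ outside $S$ vanish, so those of $U$ do too. By (1), $\mathbb EU=LCC^{-1}=L$. Finally, $(U-L)(x-\mu)$ is the $L^2$ projection of $f-Lx$ onto the linear functions of $x-\mu$, which gives the inequality. $\square$

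**Lemma 3 (Scaling, after [11, 12]).** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $M$. Let $H$ be a nonempty set of entries, and let $\tau>M/|H|$. There is a probability vector $w$ supported on $H$ such that, with $W=\operatorname{diag}(w)$, the orthogonal projection $P$ onto $W^{1/2}V$ has all diagonal entries at most $\tau$. Consequently,*
$$w_ev_e^2\le\tau\sum_{e'}w_{e'}v_{e'}^2\qquad\text{for all }v\in V\text{ and all }e. \tag{5}$$

*Proof.* Write $V$ as the column space of a matrix with rows $a_e$. If $a_e=0$ for some $e\in H$, put all the weight on that entry, so that $P=0$.

Otherwise, choose a nonempty $J\subseteq H$ minimizing $\operatorname{rank}\{a_e:e\in J\}/|J|$. Call the minimum $\tau_0$, and note that $\tau_0<\tau$. Express the vectors $a_e$, $e\in J$, in a basis of their span. For $s\in\mathbb R^J$ define
$$\Lambda(s)=\log\det\Big(\sum_{e\in J}\exp(s_e)a_ea_e^\top\Big)-\tau_0\sum_{e\in J}s_e.$$
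Order $J$ by decreasing $s_e$ and select a basis $J_0$ greedily. By minimality, $J_0$ contains at least $\tau_0\ell$ of the first $\ell$ indices, with equality at $\ell=|J|$. Summation by parts gives $\sum_{J_0}s_e\ge\tau_0\sum_Js_e$.

The determinant is at least $\exp(\sum_{J_0}s_e)$ times the squared determinant of this basis. There are finitely many bases, so $\Lambda$ is bounded below. Hence $\Lambda(s)+(\tau-\tau_0)\sqrt{1+\|s\|^2}$ has a minimizer, and at that point $\|\nabla\Lambda\|\le\tau-\tau_0$.

Take $w_e\propto\exp(s_e)$ on $J$ and $w_e=0$ elsewhere. For $e\in J$ we have $\partial_e\Lambda=P_{ee}-\tau_0$, so $P_{ee}\le\tau$. Outside $J$, $P_{ee}=0$. Inequality (5) follows because $u_e^2\le P_{ee}\|u\|^2$ for every $u$ in the range of $P$. $\square$

For the next lemma, let $\chi_e=\sqrt\omega$ if $e\in S$ and $\chi_e=-1/\sqrt\omega$ otherwise. The products $\chi_T=\prod_{e\in T}\chi_e$ form an orthonormal basis of the functions of $S$. Expand a random matrix as $Y=\sum_T\widehat Y(T)\chi_T$. Given $w$ and $t\in[0,1]$, define two seminorms by
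$$\|Y\|_t^2=\sum_ew_e\sum_Tt^{|T|}\|\widehat Y_e(T)\|^2,\qquad [Y]_t^2=\sum_ew_e\sum_{T\ni e}t^{|T|}\|\widehat Y_e(T)\|^2.$$
At $t=1$, Parseval's identity gives $\|Y\|_1^2=\sum_ew_e\mathbb E\|Y_e\|^2$.

**Lemma 4 (Growth).** *Let $V,w,\tau$ satisfy (5). Let $U=Y+R$ be admissible, and suppose that the rows of $\widehat Y(T)$ lie in $V$ for every $T\ne\emptyset$. Put*
$$\Phi(t)=\|Y\|_t^2,\qquad \rho=\|R\|_1,\qquad c_p=1+(1-p)^{-1/2}.$$
*Then*
$$[Y]_t^2\le\tau\,t\,\Phi'(t). \tag{6}$$
*Moreover, let $t_0,\zeta\in[0,1)$ satisfy $\Phi(t_0)>0$ and $c_p\rho\le\zeta\sqrt{\Phi(t_0)}$. Then*
$$\Phi(1)\ge\Phi(t_0)\Big(\frac{1+\omega}{1+\omega t_0}\Big)^{(1-\zeta)^2/\tau}. \tag{7}$$

*Proof.* Apply (5) to each row of $\widehat Y(T)$ and sum over $e\in T$:
$$\sum_{e\in T}w_e\|\widehat Y_e(T)\|^2\le\tau|T|\sum_ew_e\|\widehat Y_e(T)\|^2.$$
Multiplying by $t^{|T|}$ and summing over $T$ gives (6).

The column $U_e$ vanishes when $\chi_e=-1/\sqrt\omega$. Therefore
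$$\widehat U_e(T\cup\{e\})=\sqrt\omega\,\widehat U_e(T)\qquad\text{whenever }e\notin T. \tag{8}$$
It follows that $[U]_t=\kappa\|U\|_t$, where $\kappa^2=\omega t/(1+\omega t)$.

We also have $\|R\|_t\le\rho$ and $[R]_t\le\sqrt t\,\rho\le\kappa(1-p)^{-1/2}\rho$. Two uses of the triangle inequality give
$$[Y]_t\ge\kappa\|U\|_t-[R]_t\ge\kappa\big(\sqrt{\Phi(t)}-c_p\rho\big).$$
Since $\Phi$ is nondecreasing, the right side is at least $\kappa(1-\zeta)\sqrt{\Phi(t)}$ for $t\ge t_0$. Combining this with (6),
$$\frac{\Phi'(t)}{\Phi(t)}\ge\frac{(1-\zeta)^2}{\tau}\cdot\frac{\omega}{1+\omega t}\qquad(t_0<t\le1).$$
Integration gives (7). $\square$

### A.3 Proof of Theorem 1

The equality statement follows from Lemma 1. We prove (4).

**Step 1: Directions that the memory does not record.** Choose a point where $D\sigma_1$ has its largest rank $r\le M$ on the given open set. By the constant rank theorem, a neighborhood of this point has $C^1$ coordinates $(u,v)\in\mathbb R^r\times\mathbb R^{N-r}$ in which $\sigma_1$ depends only on $u$.

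Some level set of $\sigma_2$ has positive measure in this neighborhood. By Fubini's theorem, it meets some slice $\{u=u_0\}$ in a set of positive $(N-r)$-dimensional measure. Let $b_0$ be a density point of that set within the slice. Let $V$ be the orthogonal complement of the tangent space of the slice at $b_0$, so that $\dim V=r$. If $r=N$, take any $b_0$ and $V=\mathbb R^N$.

Let $\Pi$ be the projection onto $V$, and put $\mathcal C=\{b:\sigma(b)=\sigma(b_0)\}$. The density property gives $\operatorname{dist}(b_0+\delta y,\mathcal C)=o(\delta)$ for $y\in V^\perp$. Hence, for every $y$,
$$\frac{\operatorname{dist}(b_0+\delta y,\mathcal C)}{\delta}\le\|y\|,\qquad\limsup_{\delta\downarrow0}\frac{\operatorname{dist}(b_0+\delta y,\mathcal C)}{\delta}\le\|\Pi y\|. \tag{9}$$
By (2), the decoder in state $\sigma(b_0)$ has error at most $\alpha\operatorname{dist}(x,\mathcal C)^2$ at every $x$.

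**Step 2: A linear decoder.** Fix $\tau>1/g$ and $\varepsilon>0$. Take $w$ and $P$ from Lemma 3, with $H$ the set of all entries. For $\lambda\ge\varepsilon$, set
$$C_0=W^{1/2}PW^{1/2},\qquad C=C_0+\varepsilon\Pi+\lambda(I-\Pi).$$
Then $\operatorname{tr}(\Pi C)\le\sum_ew_eP_{ee}+\varepsilon M\le\tau+\varepsilon M$.

Apply Lemma 2 to $\mathcal N(b_0,\delta^2C)$ and divide by $\delta^2$. By (9) and the reverse Fatou lemma, the resulting admissible matrices satisfy
$$\limsup_{\delta\downarrow0}\ \mathbb E\operatorname{tr}\big((U-L)C(U-L)^\top\big)\le\alpha(\tau+\varepsilon M).$$
Since $C\succeq\varepsilon I$ and $S$ takes finitely many values, we may take subsequential limits, first as $\delta\downarrow0$ and then as $\lambda\to\infty$. The limit $U$ is admissible and satisfies $(U-L)(I-\Pi)=0$. Thus the rows of $U-L$ lie in $V$. For $v\in V$ we have $v^\top C_0v=v^\top Wv$, so
$$\sum_ew_e\,\mathbb E\|U_e-L_e\|^2\le\alpha(\tau+\varepsilon M). \tag{10}$$

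**Step 3: Growth.** Apply Lemma 4 with $Y=U$, $R=0$ and $t_0=\zeta=0$. Here $\Phi(0)=1$, and the left side of (10) equals $\Phi(1)-1$. Therefore
$$p^{-1/\tau}-1\le\alpha(\tau+\varepsilon M).$$
Letting $\varepsilon\downarrow0$ and $\tau\downarrow1/g$ proves (4). $\square$

### A.4 Proof of Theorem 2

Write $m=Mg_\alpha/N$.

**Lower bound.** We may assume $m\le1$. Let $b,y$ be independent standard Gaussian vectors, and put $x=b+\sqrt\theta\,y$ with $\theta=\varepsilon\omega/\alpha$. By (2), the average error is at most $(\varphi+\varepsilon)\omega N$.

Condition on the seed and the state. Let $V$ be the row space of $\sigma$, and let $\Pi$ be the projection onto $V$. Then $x$ is Gaussian with covariance $C=I-\Pi+\theta I$. By Lemma 2, it suffices to prove that every admissible $U$ satisfies
$$Q:=\mathbb E\operatorname{tr}\big((U-L)C(U-L)^\top\big)\ge(1-m-4\varepsilon)\,\omega N. \tag{11}$$
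We may assume $Q\le\omega N$. Put $Y=(U-L)\Pi$ and $Z=(U-L)(I-\Pi)$. Both have mean zero, and
$$\sum_e\big(\mathbb E\|Z_e\|^2+\theta\,\mathbb E\|Y_e\|^2\big)\le Q.$$
Call $e$ *regular* if its term in this sum is at most $\omega/\varepsilon$. At least $(1-\varepsilon)N$ entries are regular. Let $H$ be the set of regular entries with $\|\widehat Y_e(\{e\})\|^2\ge\varepsilon^2\omega$.

*Claim: $|H|\le(1+\varepsilon)Mg_\alpha$ when $\alpha\ge\alpha_0(p,\varepsilon)$.*

Suppose not. Apply Lemma 3 with $\tau=1/((1+\varepsilon)g_\alpha)$, and consider Lemma 4 with $R=L+Z$. Since $w$ is supported on regular entries,
$$\rho^2\le1+\omega/\varepsilon,\qquad\Phi(1)\le\frac{\omega}{\varepsilon\theta}=\frac\alpha{\varepsilon^2}.$$
The definition of $H$ gives $[Y]_t^2\ge t\varepsilon^2\omega$. By (6), $\Phi'(t)\ge\varepsilon^2\omega/\tau$, and so $\Phi(t)\ge t\varepsilon^2\omega g_\alpha$.

Choose $t_0,\zeta\in(0,1)$, depending only on $p$ and $\varepsilon$, so small that
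$$\beta:=(1+\varepsilon)(1-\zeta)^2\,\frac{\log\big((1+\omega)/(1+\omega t_0)\big)}{\log(1+\omega)}>1.$$
For large $\alpha$ we have $\Phi(t_0)\ge\max\{1,c_p^2\rho^2/\zeta^2\}$. Since $(1+\omega)^{g_\alpha}=\alpha$, inequality (7) gives $\alpha^\beta\le\Phi(1)\le\alpha/\varepsilon^2$. This is false for large $\alpha$, which proves the claim.

By (8), $\widehat Y_e(\{e\})+\widehat Z_e(\{e\})=\sqrt\omega L_e$. Every regular $e\notin H$ therefore has $\mathbb E\|Z_e\|^2\ge(1-\varepsilon)^2\omega$. By the claim, there are at least $(1-m-2\varepsilon)_+N$ such entries. This proves (11), and hence $\varphi\ge1-m-5\varepsilon$.

**Upper bound.** Let $g=\lfloor(1-\varepsilon)g_\alpha\rfloor$ and form the $K=d\lceil n/g\rceil$ groups of Section 3. Use the seed to select $\min\{M,K\}$ of them uniformly at random. Apply (3) to the selected groups and plain Rand-$k$ to all other entries. This satisfies (1) for each seed, and
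$$\mathcal E(x,b)\le gp^{-g}\|x-b\|^2+(1-M/K)_+\,\omega\|x\|^2.$$
Now use $\|x\|^2\le(1+\varepsilon)\|b\|^2+(1+1/\varepsilon)\|x-b\|^2$. The drift coefficient is at most $g_\alpha\alpha^{1-\varepsilon}+(1+1/\varepsilon)\omega$, which is at most $\alpha$ for large $\alpha$.

For large $\alpha$ we also have $g\ge(1-2\varepsilon)g_\alpha$. The assumption on $n$ gives $K\le(1+\varepsilon)N/g$. Hence $M/K\ge(1-3\varepsilon)m$, and the floor is at most $(1-m)_++4\varepsilon$. $\square$

### A.5 Proof of Theorem 3

A random set has *density* $q$ if it contains each eligible entry independently with probability $q$. Write $x^e$ for $x$ with the sign of entry $e$ reversed.

**Lower bound.** Put $\varepsilon=1-\varphi$ and $\theta=\varepsilon/(8\alpha)$. Let $b$ be uniform on $\{-1,1\}^N$, and obtain $x$ by flipping each entry independently with probability $\theta$. Since $\omega\ge1$, the average error is at most
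$$4\alpha\theta N+\varphi\omega N\le(1-\varepsilon/2)\,\omega N.$$
Fix a seed for which this bound holds, and let $z=\sigma(b)$. The vector $x$ is uniform, and its joint law with $z$ satisfies
$$\Pr(x^e,z)\ge\theta\Pr(x,z). \tag{12}$$

**Step 1: A statistic that detects a flip.** Let $S'$ have density $p'=2p/(1+p)\le2/3$, so that $1/p'-1=\omega/2$. Generate $S$ by keeping each element of $S'$ with probability $p/p'$. Suppressing $z$, set
$$F(S',x)=\mathbb E_S[f(S,x_S,z)\mid S'].$$
We have $\mathbb E[\chi_e\mid S']=\chi'_e/\sqrt2$, where $\chi'_e$ is the corresponding character at density $p'$. Thus $\widehat F(T)=2^{-|T|/2}\widehat f(T)$.

For a set $A$ of density $p'$ among the entries other than $e$, define
$$\psi_e(A,x)=p'\,\big\langle L_e,\ F(A\cup\{e\},x)-F(A,x)\big\rangle.$$
For fixed $x$ and $z$, Parseval's identity gives
$$\frac\omega2\sum_e\mathbb E_A\psi_e^2\le\sum_T|T|\,2^{-|T|}\|\widehat f(T)\|^2\le\frac12\,\mathbb E_S\|f-Lx\|^2.$$
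From now on, let $e$ be uniformly random. Averaging over all variables yields
$$\mathbb E\psi_e^2\le1-\varepsilon/2,\qquad\mathbb E|\psi_e|\le1-\varepsilon/4. \tag{13}$$

By (1), $\mathbb E_A\psi_e(A,x)=\langle L_e,Lx-\mathbb E_AF(A,x)\rangle$. Since $F(A,x)$ does not depend on $x_e$,
$$\mathbb E_A\big[\psi_e(A,x)-\psi_e(A,x^e)\big]=2x_e.$$
Let $h(A)=\frac12\big(|\psi_e(A,x)|+|\psi_e(A,x^e)|\big)$. The last identity, together with (12) and (13), gives
$$\mathbb E_Ah\ge1\ \text{ for every }(e,x,z),\qquad\mathbb Eh^2\le1/\theta. \tag{14}$$

**Step 2: The statistic tolerates erasures.** Put
$$\gamma=\min\Big\{\frac13,\ \frac{\varepsilon^2\log(1/p)}{864\log(1/\theta)}\Big\}.$$
Construct $D\supseteq A$ among the entries other than $e$ by omitting each entry outside $A$ independently with probability $\gamma/(1-p')$. Then $D$ has density $1-\gamma$.

Consider this channel on a single entry. If its input law changes from $\mathrm{Ber}(p')$ to $\mathrm{Ber}(u)$, the Kullback–Leibler divergence between the output laws is at most their $\chi^2$ divergence, which is
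$$\frac{\gamma(u-p')^2}{(1-p')^2(1-\gamma)}\le\frac{27}2\,\gamma(u-p')^2.$$
For the input divergence we use the following refinement of Pinsker's inequality [16]. For $0<q<1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(q)\big)\ge\frac{\log((1-q)/q)}{1-2q}\,(u-q)^2.$$
Together with the ordinary Pinsker inequality and $\omega/2\ge1/(4p)$, this bounds the input divergence below by
$$\max\{2,\log(\omega/2)\}(u-p')^2\ge\tfrac12\log(1/p)\,(u-p')^2.$$
So the channel contracts divergence from $\mathrm{Ber}(p')$ by the factor $\eta=27\gamma/\log(1/p)$.

The same factor holds for the product channel. Indeed, let $\pi$ be the law of $A$, let $\mu$ be any other law, and let $\pi_D,\mu_D$ be the output laws. Write $A_\ell,D_\ell$ for the membership indicators. The chain rule gives
$$\mathrm{KL}(\mu_D\|\pi_D)\le\eta\sum_\ell\mathbb E_\mu\,\mathrm{KL}\big(\mu_{A_\ell\mid D_{<\ell}}\,\|\,\mathrm{Ber}(p')\big)\le\eta\,\mathrm{KL}(\mu\|\pi).$$
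The last step uses convexity and the independence of $A_\ell$ and $D_{<\ell}$ given $A_{<\ell}$.

For fixed $(e,x,z)$, take $d\mu/d\pi=h/\mathbb E_Ah$. Jensen's inequality and (14) give $\mathrm{KL}(\mu\|\pi)\le\log\mathbb E_Ah^2$. Also $d\mu_D/d\pi_D=\mathbb E_A[h\mid D]/\mathbb E_Ah$. Since $\mathbb E_Ah\ge1$,
$$\mathbb E_D\min\{\mathbb E_A[h\mid D],1\}\ge1-\mathrm{TV}(\mu_D,\pi_D).$$
Average over $(e,x,z)$, and apply Pinsker's inequality, Jensen's inequality and (14). This gives
$$\mathbb E\min\{\mathbb E_A[h\mid D],1\}\ge1-\sqrt{\tfrac12\eta\log(1/\theta)}\ge1-\varepsilon/8. \tag{15}$$

**Step 3: Predicting an entry.** Define
$$\Psi(x)=\min\big\{\mathbb E_A[\,|\psi_e(A,x)|\mid D],\,2\big\},\qquad\Gamma=\tfrac12x_e\big(\Psi(x^e)-\Psi(x)\big).$$
Reversing $x_e$ leaves $\Gamma$ unchanged. Thus $\Gamma$ is a function of $(e,D,x_D,z)$, and $|\Gamma|\le1$. Moreover,
$$x_e\Gamma=\tfrac12\big(\Psi(x^e)+\Psi(x)\big)-\Psi(x)\ge\min\{\mathbb E_A[h\mid D],1\}-\Psi(x).$$
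By (13) and (15), $\mathbb E[x_e\Gamma]\ge\varepsilon/8$. Pinsker's inequality now gives
$$I(x_e;\,x_D,z\mid e,D)\ge\varepsilon^2/128.$$

**Step 4: Counting information.** Let $\mathcal I(q)$ denote this mutual information when $D$ has density $q$. It is nondecreasing in $q$. Give the entries independent uniform labels in $[0,1]$, and apply the chain rule to $I(x;z)$ in the order of the labels. If $e$ has label $q$, the entries before it form a set of density $q$. Since the entries of $x$ are independent,
$$B\log2\ge I(x;z)=N\int_0^1\mathcal I(q)\,dq\ge\frac{\gamma\varepsilon^2N}{128}.$$
Finally, $\log(1/\theta)/\log(1/p)\le g_\alpha+\log_2(8/\varepsilon)$. Hence $\gamma\ge c(\varphi)/g_\alpha$, which proves the lower bound.

**Upper bound.** Let $g=\lfloor g_\alpha/2\rfloor$ and $\Delta=\sqrt{2\varphi}$. Form $K=d\lceil n/g\rceil\le2N/g$ groups.

For each group $G$, choose a shift $s_G\in\{\ell\Delta/(g+1):0\le\ell\le g\}$ such that every $b_e$ with $e\in G$ is at distance at least $\Delta/(2g+2)$ from the grid $s_G+\Delta\mathbb Z$. Such a shift exists because each entry rules out at most one of the $g+1$ choices. Let $q_G$ round to the midpoint of the containing grid cell. Then
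$$|x_e-q_G(x_e)|\le\Delta/2,\qquad|q_G(x_e)-q_G(b_e)|\le(2g+3)|x_e-b_e|.$$
The second inequality holds because different cells force $\Delta\le(2g+2)|x_e-b_e|$.

Store $s_G$ and the integer $\nu_G=\sum_{e\in G}\lfloor(b_e-s_G)/\Delta\rfloor$. These determine $\sum_{e\in G}q_G(b_e)$. Estimate the sum of the rounded entries by (3), and the sum of the rounding errors by plain Rand-$k$. The result satisfies (1), and
$$\mathcal E(x,b)\le2g(2g+3)^2p^{-g}\|x-b\|^2+\varphi\,\omega N.$$
We have $p^{-g}\le\sqrt\alpha$ and $\sqrt\alpha\ge2^g$. So the drift coefficient is at most $\alpha$ once $g_\alpha$ exceeds an absolute constant.

When $\|b\|^2=N$, we have $\sum_G|\nu_G|\le(2+1/\Delta)N\le(2+1/\Delta)gK$. At most $2^K\binom{\ell+K}{K}$ vectors in $\mathbb Z^K$ have $\ell_1$ norm at most $\ell$. Including the shifts, there are therefore at most $(C(\varphi)g^2)^K$ states. This gives the stated number of bits. $\square$

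### A.6 Proof of Proposition 1

Each upper bound decodes the coordinates separately. Within one coordinate, the two sampling rules have the same law, so the errors agree.

For the lower bounds, fix $p'\in(p,1)$ and let $S'$ have density $p'$. Let $\mathcal G$ be the event that $S'$ contains at least $k$ entries of every node. By Hoeffding's inequality,
$$\delta:=\Pr(\mathcal G^c)\le n\exp\big(-2d(p'-p)^2\big).$$
On $\mathcal G$, keep $k$ of these entries per node, chosen uniformly. Conditional on $\mathcal G$, the resulting set $S$ is a fixed-size Rand-$k$ sample.

**Theorems 2 and 3.** Given a decoder $f$ for fixed-size sampling, put $f'=\mathbf 1_{\mathcal G}\,\mathbb E_S[f\mid S']/(1-\delta)$. This decoder uses the same memory and satisfies (1) under density $p'$. Its error is at most
$$\frac{\mathcal E(x,b)+\delta\|Lx\|^2}{1-\delta}\le\frac{\alpha+2n\delta}{1-\delta}\,\|x-b\|^2+\frac{\varphi\omega+2n\delta}{1-\delta}\,\|b\|^2.$$
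Choose $p'$ close to $p$, and then take $d/\log(2n)$ large enough that $n\delta$ is small. For $\alpha\ge1$ and $\varphi\le1$, the new scheme is $(2\alpha,\varphi')$-accurate, with $\varphi'-\varphi$ as small as desired.

For Theorem 2, arrange that $\varphi'\le\varphi+\varepsilon/2$ and that $\log(2\alpha)/\log(1/p')\le(1+\varepsilon/2)g_\alpha$ for all large $\alpha$. For Theorem 3, arrange that $p'\le\min\{1/2,\sqrt p\}$ and $\varphi'\le(1+\varphi)/2$. Applying the respective theorem to $f'$ gives the claims.

**Theorem 1.** Steps 1 and 2 of Section A.3 hold for any sampling law. They give an admissible $U(S)$ that satisfies (10) and for which the rows of $U-L$ lie in $V$. Put
$$Y=L+\frac{\mathbf 1_{\mathcal G}}{1-\delta}\,\mathbb E[U-L\mid S'],\qquad R=\Big(\frac{\mathbf 1_{\mathcal G}}{1-\delta}-1\Big)L.$$
Then $Y+R$ is admissible for $S'$, and
$$\Phi(0)=1,\qquad\rho^2=\frac\delta{1-\delta},\qquad\Phi(1)\le1+\frac{\alpha(\tau+\varepsilon M)}{1-\delta}.$$
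For small $\delta$, apply Lemma 4 at density $p'$ with $t_0=0$ and $\zeta=c_{p'}\rho$. Letting $\varepsilon\downarrow0$ and $\tau\downarrow1/g$ gives
$$\alpha\ge(1-\delta)\,g\Big((p')^{-g(1-c_{p'}\rho)^2}-1\Big).$$
Now let $d/\log(2n)\to\infty$, so that $\delta\to0$, and then let $p'\downarrow p$. $\square$
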